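# Counting the Parameters of Pseudo-Independent Models by Monomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring metric for belief networks must charge each candidate model for its parameters. Xiang, Lee and Cercone counted the parameters of full *pseudo-independent* (PI) models, and of a subclass of partial PI models, by eliminating cells from a hypercube. We give a short common proof of both results. The joint distribution is written as a polynomial, and the product of its marginal polynomials is subtracted. A set of variables is marginally independent exactly when the difference has no monomial in those variables alone. Both formulas follow by counting the remaining monomials. One explicit model shows that the counts cannot be lowered.

## 1 Introduction

Belief networks are often learned by changing one link at a time. Such a search fails on *pseudo-independent* (PI) models, whose variables are dependent as a whole although the smaller sets examined by the search are independent [9]. A learner that admits these models needs their number of parameters in order to weigh complexity against fit.

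Xiang, Lee and Cercone [8] determined this number for *full* PI models (their Theorem 9) and for *partial* PI models with one block of more than one variable (their Theorem 11). Lee and Xiang [6] went on to partial PI models without embedded PI submodels. The same expressions are special cases of a later dimension formula in algebraic statistics [1].

In this paper, we prove both theorems of [8] from one observation about polynomials (Lemma 5). The proof covers all finite space cardinalities and allows zero probabilities. It shows that the stated number of parameters is both sufficient and necessary, with collective dependence and maximality of the partition taken into account. It also applies unchanged to partitions with several blocks of more than one variable. The contribution is the proof, which uses no result from the papers cited. The formulas are not claimed as new.

## 2 Background

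Let $V=\{X_1,\ldots,X_n\}$ with $n\ge 3$. We label the values of $X_i$ by $0,1,\ldots,D_i-1$, where $D_i\ge2$. There are then $N=\prod_i D_i$ configurations $x=(x_1,\ldots,x_n)$. A *table* assigns a real number to each configuration. A *joint probability distribution* (JPD) is a nonnegative table $P$ with sum 1, and $P(A)$ denotes its marginal over $A\subseteq V$.

A set $A$ is *marginally independent* if $P(A)=\prod_{X_i\in A}P(X_i)$. In [8], the requirement is that each variable of $A$ be independent of the rest of $A$. The product form clearly implies this. Conversely, the requirement passes to subsets of $A$ by summation, so the variables can be factored off one at a time.

The set $V$ is *collectively dependent* if
$$P(W\mid V\setminus W)\ne P(W\mid C)$$
whenever $\emptyset\ne W\subsetneq V$ and $C\subsetneq V\setminus W$. Here $\ne$ means that the two sides differ at some configuration where both are defined.

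**Definition 1 (Full PI model)** *A JPD is a* full PI model *if $V$ is collectively dependent and each proper subset of $V$ is marginally independent.*

**Definition 2 (Partial PI model)** *A partition of $V$ into at least two blocks is* marginally independent *if each set consisting of one variable per block is marginally independent. It is* maximum *if no such partition has more blocks. A JPD is a* partial PI model *if it has a marginally independent partition and $V$ is collectively dependent.*

In [8], the maximum number of parameters needed for a class of models is the size of a set of parameters that determine the model and can be chosen independently. We make this precise as follows.

**Definition 3 (Number of parameters)** *A class of JPDs* needs $\omega$ parameters *if there is a polynomial map $P\mapsto\theta(P)\in\mathbb R^\omega$ with two properties:*

*(Sufficiency) One polynomial map recovers every member $P$ of the class from $\theta(P)$.*

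*(Freedom) The values of $\theta$ on the class include an open ball.*

Freedom rules out every smooth description with fewer parameters. If a $C^1$ map $\psi$ on an open subset of $\mathbb R^k$ covered the class, then $\theta\circ\psi$ would cover a ball in $\mathbb R^\omega$. But for $k<\omega$, the image of such a map has volume zero.

## 3 Why Use Polynomials?

The proofs in [8] list linear equations among joint probabilities and eliminate cells with them. The equations overlap, so one must track which cells have been eliminated and which equations are redundant. For partial PI models this takes several pages.

The simplest published route to both formulas that we know is the following result of Boege, Petrović and Sturmfels. We state it only for comparison.

**Theorem 4** [1, Corollary 11] *Let $\Sigma$ be a family of subsets of $V$ that contains the singletons and is closed under taking subsets. The JPDs in which every member of $\Sigma$ is marginally independent form a model of dimension*
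$$\sum_{i=1}^n(D_i-1)+\sum_{A\notin\Sigma}\ \prod_{X_i\in A}(D_i-1).$$

Its proof has the following steps.

1. Pass to Möbius coordinates [2], and invert this change of coordinates.
2. Show that product tables remain products in these coordinates.
3. Split a table into a product and a table with zero margins, following Kirkup [4].
4. Identify the tables with zero margins by alternating sums, which recovers a result of Hoşten and Sullivant [3].
5. Assemble a toric parameterization and check that it is birational.

Ponce Carrión and Sullivant [7] treat more general models in cumulative distribution coordinates, which are also inverted by Möbius inversion. Both results concern marginal independence alone, so collective dependence must still be dealt with before they apply to PI models.

Polynomials make the separate steps unnecessary. Changing coordinates and summing out a variable both become substitutions, and a substitution respects sums and products. Steps 1 to 4 shrink to the three-sentence proof of Lemma 5, and the parameters are simply coefficients.

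The ingredients are old. Subtracting the product of the marginals is Kirkup's decomposition [4, Theorem 1], and is akin to the additive interactions of Lancaster [5]. Our polynomial is the classical generating function of binomial moments. For binary variables, its coefficients are the Möbius parameters of Drton and Richardson [2], up to the labeling of values. The model constructed in Lemma 6 is a variant of Bernstein's parity example.

## 4 Counting Parameters of Full PI Models

To a table $P$ we attach the polynomial
$$F(t_1,\ldots,t_n)=\sum_x P(x)\,(1+t_1)^{x_1}\cdots(1+t_n)^{x_n}.$$
Substituting $t_i=z_i-1$ displays the entries of $P$ as coefficients. Tables therefore correspond one-to-one, and linearly, to polynomials of degree less than $D_i$ in each $t_i$. From now on, a *monomial* is one of the $N$ products $t^a=t_1^{a_1}\cdots t_n^{a_n}$ with $0\le a_i<D_i$. It *involves* $X_i$ if $a_i>0$.

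Setting $t_i=0$ sums $X_i$ out of the table. In particular, $F(0,\ldots,0)$ is the sum of all entries. Let $F_i(t_i)$ be the result of setting every variable except $t_i$ to zero. For a JPD, $F_i$ is the polynomial of $P(X_i)$, and $F_i(0)=1$. Define the *remainder* $R$ by
$$F=F_1F_2\cdots F_n+R. \tag{1}$$

**Lemma 5 (Missing monomials)** *In a JPD, a set $A$ is marginally independent if and only if every monomial occurring in $R$ involves a variable outside $A$.*

Proof: Set $t_i=0$ in $R=F-F_1\cdots F_n$ for all $X_i\notin A$. The result is the polynomial of the table $P(A)-\prod_{X_i\in A}P(X_i)$, so it is zero exactly when $A$ is marginally independent. The same substitution deletes the terms of $R$ that involve a variable outside $A$ and leaves all other terms unchanged. □

Independence conditions thus only prescribe which monomials may occur in $R$. The next lemma checks that the coefficients of the permitted monomials are free, even when collective dependence is required.

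**Lemma 6 (Free coefficients)** *Let $E$ be a set of monomials, each involving at least two variables, with $t_1\cdots t_n\in E$. The class of collectively dependent JPDs whose remainder uses only monomials in $E$ needs*
$$|E|+\sum_{i=1}^n(D_i-1)$$
*parameters. These are the coefficients in $R$ of the monomials in $E$, and the nonconstant coefficients of $F_1,\ldots,F_n$.*

Proof: Sufficiency is Eqn (1).

For freedom, choose any polynomials $f_i(t_i)$ of degree less than $D_i$ with $f_i(0)=1$, and any linear combination $r$ of monomials in $E$. Consider the table with polynomial $F=f_1\cdots f_n+r$. Since $r$ vanishes when all variables but one are zero, this table has sum 1, $F_i=f_i$ and $R=r$. It remains to find a ball of choices for which the table is positive and collectively dependent. These two properties together survive small changes of the entries, because they are witnessed by finitely many strict inequalities. Hence one such choice is enough.

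Let each $f_i$ be the polynomial of the uniform distribution, and let $r=t_1\cdots t_n/(2N)$. Expanding $\prod_i(z_i-1)$ shows that the entries are $\frac1N\pm\frac1{2N}$ on $\{0,1\}^n$ and $\frac1N$ elsewhere. This JPD is positive and not uniform. By Lemma 5, its marginal over every proper subset of $V$ is uniform. For $\emptyset\ne W\subsetneq V$ and $C\subsetneq V\setminus W$, it follows that $P(W\mid C)$ is constant, while $P(W\mid V\setminus W)=P(V)/P(V\setminus W)$ is not. So $V$ is collectively dependent. □

Take, for instance, a full PI model with $(D_1,D_2,D_3)=(3,3,2)$. Each pair of variables is independent, so every monomial of $R$ involves all three variables:
$$R=t_1t_2t_3\,(c_1+c_2t_1+c_3t_2+c_4t_1t_2).$$
These 4 coefficients and the 5 nonconstant coefficients of $F_1,F_2,F_3$ make 9 parameters. The general case is Theorem 9 of [8].

**Theorem 7 (Full PI parameters)** *The class of full PI models over $V$ needs*
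$$\omega_f=\prod_{i=1}^n(D_i-1)+\sum_{i=1}^n(D_i-1)$$
*parameters.*

Proof: By Lemma 5, all proper subsets of $V$ are marginally independent exactly when every monomial of $R$ involves all $n$ variables. There are $\prod_i(D_i-1)$ such monomials. Apply Lemma 6 to this set. □

When all variables are binary, the remainder is a single term $c\,t_1\cdots t_n$, and $\omega_f=n+1$. The model in Table 1 of [8] has, up to rounding, $R=-0.0076\,t_1t_2t_3t_4$.

## 5 Counting Parameters of Partial PI Models

For partial PI models, only the set of permitted monomials changes. Consider the example that is worked out in [8] with 32 equations. It has cardinalities $(2,3,3,2,2)$ and partition $\{\{X_1,X_2,X_3\},\{X_4\},\{X_5\}\}$. Lemma 5 excludes from $R$ the products of one of
$$1,\ t_1,\ t_2,\ t_2^2,\ t_3,\ t_3^2$$
with one of $1,t_4,t_5,t_4t_5$. This leaves $72-6\cdot4=48$ monomials. Adding the 7 marginal coefficients gives 55 parameters.

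In the general statement, we assume that some block has at least two variables. Otherwise $V$ itself is marginally independent, and no PI model exists.

**Theorem 8 (Partial PI parameters)** *Let $B=\{B_1,\ldots,B_h\}$ be a partition of $V$ with $2\le h<n$. The class of partial PI models having $B$ as a maximum marginally independent partition needs*
$$\omega_p=\sum_{i=1}^n(D_i-1)+\prod_{i=1}^nD_i-\prod_{k=1}^h\Big(1+\sum_{X_i\in B_k}(D_i-1)\Big) \tag{2}$$
*parameters. In particular, if $B_1=\{X_1,\ldots,X_m\}$ with $m\ge2$ and the other blocks are singletons, then $n=h+m-1$ and*
$$\omega_p=\sum_{i=1}^{n}(D_i-1)+\Big[\prod_{i=1}^mD_i-1-\sum_{i=1}^m(D_i-1)\Big]\prod_{i=m+1}^{n}D_i. \tag{3}$$

Eqn (3) is Theorem 11 of [8]. The three terms of Eqn (2) count the marginal coefficients, all monomials, and the excluded monomials.

Proof: By Lemma 5, $B$ is marginally independent exactly when every monomial of $R$ involves two variables from a common block. Let $E$ be the set of such monomials. It contains $t_1\cdots t_n$ because $h<n$. A monomial outside $E$ takes from each block $B_k$ either the factor 1 or one power $t_i^{j}$ with $X_i\in B_k$ and $1\le j<D_i$. The last product in Eqn (2) therefore counts the monomials outside $E$. Lemma 6 now gives Eqn (2) for the partial PI models in which $B$ is marginally independent.

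Requiring $B$ to be maximum does not affect sufficiency. To retain freedom, choose inside the ball of Lemma 6 a smaller ball on which no parameter is zero. There, $t_it_j$ occurs in $R$ for any two variables $X_i,X_j$ of a common block. By Lemma 5, no marginally independent set contains both, so no marginally independent partition separates them. Each such partition thus has at most $h$ blocks, and $B$ is maximum.

Finally, a singleton block $\{X_i\}$ contributes the factor $D_i$ to the last product in Eqn (2). This gives Eqn (3). □

As an example outside the subclass of [8], four binary variables partitioned into two pairs need $4+16-3\cdot3=11$ parameters.

Both theorems are now proved. The arguments in [8] also name particular probabilities that can serve as parameters, and these can be read from the monomials.

**Corollary 9 (Probabilities as parameters)** *In Lemma 6, and hence in Theorems 7 and 8, one may take as parameters the marginal probabilities $P(X_i=j)$ for $1\le j<D_i$ and the joint probabilities $P(a)$ for $t^a\in E$.*

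Proof: The listed marginal probabilities and the nonconstant coefficients of the $F_i$ are related by an affine bijection. By Eqn (1), $P(a)-\prod_iP(X_i=a_i)$ is the coefficient of $z^a$ in $R(z_1-1,\ldots,z_n-1)$. For $t^a\in E$, these $|E|$ numbers depend linearly on the $|E|$ coefficients of $R$. The substitution preserves the coefficients of highest total degree, so this linear map is injective and hence invertible. The two lists of parameters are therefore related by a polynomial bijection with polynomial inverse, which preserves sufficiency and freedom. □

If the label 0 is given to the last value of each variable, the cells $a$ with $t^a\in E$ are exactly those that survive the eliminations in [8].

## 6 Conclusion

We have derived the parameter counts of full and partial PI models from the identity $F=F_1\cdots F_n+R$. In a full PI model, each monomial of $R$ involves every variable. In a partial PI model, each involves two variables of a common block. Distinct monomials have independent coefficients, so no overlapping equations need to be tracked. A single perturbation of the uniform distribution shows that collective dependence does not reduce either count.
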